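# A short convergence proof for the adaptive Polyak heavy-ball method

Claude

*Autonomous unpublished manuscript*

**Abstract**
The adaptive heavy-ball method of Saab, Phoha, Zhu and Ray estimates Polyak's hyper-parameters from the last two iterates and their gradients. Its main guarantee is global linear convergence on smooth and strongly convex functions when its single parameter $\gamma$ is large. The known proof combines a time-varying Lyapunov function, a lemma on coupled recurrences, and a limit argument in $\gamma$. We give a proof that needs none of these. The triangle inequality and a short induction show that the momentum term never exceeds one twelfth of the gradient step, so the textbook argument for gradient descent applies. We obtain the same convergence factor, now at every step, with an explicit threshold on $\gamma$ that is sharp up to an absolute constant. We also determine how the result depends on the starting points, which the original statement leaves unspecified.

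**Keywords** Polyak heavy-ball · Inexact gradient descent · Global convergence

## 1 Introduction

Momentum is a standard ingredient of first-order methods in machine learning. Its prototype is the heavy-ball (HB) method of Polyak (1964),

$$x_{k+1}=x_k-\alpha_k\nabla f(x_k)+\beta_k(x_k-x_{k-1}). \tag{1}$$

Polyak's choice of the step-size $\alpha_k$ and the momentum parameter $\beta_k$ has two drawbacks. It requires the smoothness constant $L$ and the strong convexity constant $\mu$ of $f$, and it can produce cycles when $f$ is not quadratic (Lessard et al., 2016).

Saab et al. (2022) address both drawbacks with an adaptive HB (AHB) method, in which $L$ and $\mu$ are replaced by running estimates that depend on one parameter $\gamma$. Their main result (their Theorem 1) asserts that for all sufficiently large $\gamma$ there is a $q\in(0,1)$ with

$$f(x_k)-f(x^*)\le q^k\big(f(x_0)-f(x^*)\big),\qquad k\ge0, \tag{2}$$

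where $x^*$ is the minimizer of $f$. This paper gives a short, self-contained proof of that result.

### 1.1 Related work

We review the approach behind the original proof, then the ideas on which ours rests.

#### 1.1.1 Convergence analysis of HB by Lyapunov functions

HB need not decrease $f$, so its global analysis usually follows an energy $f(x_k)+c\|x_k-x_{k-1}\|^2$, as in Zavriev and Kostyuk (1993). Ghadimi et al. (2015) use such an energy to prove linear convergence for constant hyper-parameters. Danilova et al. (2018, Theorem 3) give a shorter argument under the Polyak–Łojasiewicz (PL) inequality, and Wang et al. (2022, Theorem 2) let the momentum parameter vary. These results assume a fixed step-size, and they yield (2) for the start $x_{-1}=x_0$. AHB has a varying step-size and starts from $x_{-1}\ne x_0$.

The only earlier proof for AHB that we know is that of Saab et al. (2022). It adapts the argument of Ghadimi et al. to a time-varying weight $c$. It requires five properties of the hyper-parameters, a lemma showing that $\beta_k^2/\alpha_k\to0$ uniformly as $\gamma\to\infty$, and a lemma on coupled recurrences.

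#### 1.1.2 Convergence analysis of inexact gradient methods

The derivation of a linear rate from sufficient decrease and the PL inequality is due to Polyak (1963); see also Karimi et al. (2016). It is also classical that gradient descent tolerates a small relative error in the gradient (Polyak, 1987). The last step of our proof is this standard argument. What we add is that the momentum term of AHB is such an error and remains one along the whole trajectory. Khanh et al. (2025) also study momentum together with relative errors, but they treat the two as separate effects and control the momentum by an energy.

#### 1.1.3 Convergence analysis of step-sizes based on gradient differences

Malitsky and Mishchenko (2020) use the same local Lipschitz estimate as AHB, together with a cap on the growth of the step-size. They later show that, without the cap, gradient descent can diverge on a smooth convex function for any fixed damping factor (Malitsky and Mishchenko, 2023, Theorem 1). Our example in Sect. 4.3 uses the same overshooting mechanism.

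### 1.2 Contributions

- We prove (2) from two elementary bounds on the hyper-parameters and one induction. The convergence factor is the one obtained in the original proof.
- We show that the optimality gap contracts at every step once $\gamma$ passes an explicit threshold, and that this threshold is sharp up to an absolute constant.
- We settle the role of the starting pair $x_{-1}\neq x_0$. Inequality (2) holds for all large $\gamma$ if and only if $x_0\ne x^*$, and the threshold must depend on the pair. With a modified constant in front, the same rate holds for every starting pair and every $\gamma\ge4L/\mu$.

## 2 The adaptive HB method

Write $g_k\triangleq\nabla f(x_k)$, $h_k\triangleq g_k-g_{k-1}$ and $\Delta x_k\triangleq x_k-x_{k-1}$. Given $\gamma\ge1$ and $x_{-1}\neq x_0$ in $\mathbb R^d$, AHB computes

$$\ell_k\triangleq\frac{\|h_k\|}{\|\Delta x_k\|},\qquad \hat L_k\triangleq\gamma\ell_k,\qquad \hat\mu_k\triangleq\frac{\|h_k-\hat L_k\Delta x_k\|}{\|\Delta x_k\|}, \tag{3}$$

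and performs the update (1) with

$$\alpha_k\triangleq\frac{4}{\big(\sqrt{\hat L_k}+\sqrt{\hat\mu_k}\big)^2},\qquad \beta_k\triangleq\left(\frac{\sqrt{\hat L_k}-\sqrt{\hat\mu_k}}{\sqrt{\hat L_k}+\sqrt{\hat\mu_k}}\right)^2. \tag{4}$$

**Remark 1** If $\Delta x_k=0$, the momentum term vanishes but (3) is undefined. We then evaluate (3) and (4) at any pair of distinct points, for example the most recent one. This convention lets Theorems 1 and 2 below also cover the start $x_{-1}=x_0$. It is never invoked in the setting of Corollary 1.

## 3 Global convergence for strongly convex objective functions

We work with the same class of functions as Saab et al. (2022).

**Definition 1** A differentiable function $f:\mathbb R^d\to\mathbb R$ is *$L$-smooth* if $\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|$ for all $x,y$.

**Definition 2** For $\mu>0$, a differentiable function $f:\mathbb R^d\to\mathbb R$ is *$\mu$-strongly convex* if, for all $x,y$,

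$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2. \tag{5}$$

Throughout, $f$ is $L$-smooth and $\mu$-strongly convex, $x^*$ is its unique minimizer, and

$$q\triangleq1-\frac{\mu}{(\gamma+1)L}\in(0,1). \tag{6}$$

The convergence proofs use only two properties of the hyper-parameters.

**Proposition 1** *If $\gamma\ge4L/\mu$, then for all $k\ge0$:*

(P1) $\quad\dfrac1{(\gamma+1)L}\le\alpha_k\le\dfrac1{3L}$.

(P2) $\quad\beta_k\|\Delta x_k\|\le\dfrac{\alpha_k\|h_k\|}{12\gamma}$.

By (P2), the momentum term is at most one twelfth of the gradient step whenever $\|h_k\|\le\gamma\|g_k\|$. By (P1), such a step changes the gradient by at most half its norm, so the same condition holds at the next iterate. This leads to the main theorem.

**Theorem 1** *If $\gamma\ge4L/\mu$ and $\|h_0\|\le\gamma\|g_0\|$, then the AHB iterates satisfy*

$$f(x_{k+1})-f(x^*)\le q\big(f(x_k)-f(x^*)\big)\qquad\text{for all }k\ge0. \tag{7}$$

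Iterating (7) gives the theorem of Saab et al. with an explicit threshold.

**Corollary 1** *Let $x_0\ne x^*$ and $x_{-1}\neq x_0$, and set*

$$\gamma_0\triangleq\max\left\{4\left(\frac L\mu+\sqrt{\frac{L^2}{\mu^2}-1}\right),\ \frac{4(L+1)}{\mu},\ \frac{\|h_0\|}{\|g_0\|}\right\}. \tag{8}$$

*Then (2) holds for every $\gamma>\gamma_0$, with $q$ given by (6).*

The first two entries of (8) are there only to match the original statement, which asks for a $\gamma_0$ at least that large. Theorem 1 allows both to be replaced by $4L/\mu$.

The original statement mentions neither the condition $x_0\ne x^*$ nor a dependence of $\gamma_0$ on the starting pair. Both are necessary, as Sects. 4.1 and 4.2 show, so Corollary 1 covers every starting pair for which the assertion is true. The discrepancy arises in the last step of the original proof: the recurrence lemma applied there produces an additional multiple of $\|x_0-x_{-1}\|^2$, which does not appear in (2). If such a term is kept, the threshold can be made independent of the starting pair.

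**Theorem 2** *If $\gamma\ge4L/\mu$, then for all $x_{-1},x_0\in\mathbb R^d$ and all $k\ge0$,*

$$f(x_k)-f(x^*)\le q^k\max\left\{f(x_0)-f(x^*),\ \frac\mu8\|x_0-x_{-1}\|^2\right\}. \tag{9}$$

Appendices B, C and D prove Proposition 1, Theorem 1 and Theorem 2, respectively.

## 4 Results and discussion

We now show that no hypothesis of Theorem 1 can be dropped. In each example, (2) fails at $k=1$ for every $q\in(0,1)$. The proofs in the appendix do not depend on this section.

### 4.1 Initialization at the minimizer

Take any smooth and strongly convex $f$, and let $x_0=x^*\ne x_{-1}$. Then $x_1=x^*+\beta_0\Delta x_0$, so (2) forces $\beta_0=0$, that is, $\hat\mu_0=\hat L_0$. However,

$$\hat\mu_0^2-\hat L_0^2=\ell_0^2-2\gamma\ell_0\frac{\langle h_0,\Delta x_0\rangle}{\|\Delta x_0\|^2},$$

and since $\ell_0>0$ this vanishes for at most one value of $\gamma$. Hence no threshold $\gamma_0$ exists for this start.

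### 4.2 Quadratic function

Let $f(x)=x^2/2$ on $\mathbb R$, with $x_0=1$ and $x_{-1}=1-R$ for some $R\geq16$. Then $|h_0|/|g_0|=R$, $\hat L_0=\gamma$ and $\hat\mu_0=\gamma-1$. It follows that $\alpha_0>1/\gamma$ and $\beta_0=\alpha_0^2/16$, so

$$x_1=1+\alpha_0\left(\frac{\alpha_0R}{16}-1\right)>1\qquad\text{for }1\le\gamma\le R/16.$$

Thus $f(x_1)>f(x_0)$ in this range. The requirement $\gamma\ge\|h_0\|/\|g_0\|$ is therefore sharp up to a factor of 16, and no threshold depending on $f$ alone can give (2).

### 4.3 Piecewise quadratic function

Let $L\ge2\mu$, and define $f$ on $\mathbb R$ by $f(0)=0$ and

$$f'(x)=\begin{cases}Lx&\text{if }x\le1,\\ L+\mu(x-1)&\text{if }x>1.\end{cases}$$

This function is $L$-smooth and $\mu$-strongly convex. Take $x_0=1$ and $x_{-1}=2$, so that $|h_0|\le|g_0|$. Here $\hat L_0=\gamma\mu$ and $\hat\mu_0=(\gamma-1)\mu$, hence $\alpha_0>1/(\gamma\mu)$. For $1\le\gamma\le L/(2\mu)$ we obtain $x_1=1-\alpha_0L-\beta_0<-1$, and so $f(x_1)>f(x_0)$. The requirement $\gamma\ge4L/\mu$ is therefore sharp for (2) up to a factor of 8.

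## 5 Conclusion

For $\gamma$ above an explicit threshold, AHB is gradient descent with a relative error of at most $1/12$, and its linear convergence follows from the usual descent argument. The same observation shows the limits of the guarantee. In this regime the momentum is a small perturbation, and the factor (6) is not an accelerated one. The good performance reported by Saab et al. (2022) for $\gamma$ between 1 and 2 calls for a different analysis, since by Sect. 4.3 inequality (2) can fail there.

## Appendix

Appendix A recalls three standard inequalities. Appendices B and C contain the entire proof of Theorem 1, and hence of Corollary 1. Appendix D proves the supplementary Theorem 2.

## Appendix A: Preliminaries

For all $x,y\in\mathbb R^d$ (see, e.g., Nesterov, 2003),

$$f(y)-f(x)\le\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2, \tag{10}$$

$$\mu\|y-x\|\le\|\nabla f(y)-\nabla f(x)\|, \tag{11}$$

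$$2\mu\big(f(x)-f(x^*)\big)\le\|\nabla f(x)\|^2. \tag{12}$$

For (10), integrate $\nabla f$ along the segment from $x$ to $y$ and use smoothness. For (11), add (5) to its copy with $x$ and $y$ exchanged and apply the Cauchy–Schwarz inequality. For the PL inequality (12), put $y=x^*$ in (5) and note that the right-hand side is at least $f(x)-\|\nabla f(x)\|^2/(2\mu)$.

## Appendix B: Proof of Proposition 1

Let $\Delta x_k\ne0$. Smoothness and (11) give $\mu\le\ell_k\le L$. In particular $\gamma\ge4$, so $\gamma-1\ge3\gamma/4$. The triangle inequality applied to (3) gives

$$|\hat\mu_k-\hat L_k|\le\ell_k.$$

Thus $\hat L_k$ and $\hat\mu_k$ both lie in $[(\gamma-1)\ell_k,(\gamma+1)\ell_k]$. Since $1/\alpha_k=\big(\tfrac12\sqrt{\hat L_k}+\tfrac12\sqrt{\hat\mu_k}\big)^2$ lies between them,

$$3L\le\frac34\gamma\ell_k\le\frac1{\alpha_k}\le(\gamma+1)L. \tag{13}$$

This proves (P1). By (4), and because $\alpha_k\ell_k\le4/(3\gamma)$ by (13),

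$$\beta_k=\left(\frac{\alpha_k(\hat L_k-\hat\mu_k)}4\right)^2\le\frac{(\alpha_k\ell_k)^2}{16}\le\frac{\alpha_k\ell_k}{12\gamma}.$$

Multiplying by $\|\Delta x_k\|$ proves (P2).

If $\Delta x_k=0$, then (P2) is trivial, and (13) applies to the pair chosen in Remark 1. $\square$

## Appendix C: Proof of Theorem 1

We show by induction that

$$\|h_k\|\le\gamma\|g_k\| \tag{14}$$

for all $k\geq0$. The case $k=0$ is assumed. If (14) holds at $k$, then (P2) gives $\beta_k\|\Delta x_k\|\le\frac1{12}\alpha_k\|g_k\|$. Since $\Delta x_{k+1}=-\alpha_kg_k+\beta_k\Delta x_k$, it follows that

$$\|\Delta x_{k+1}\|\le\frac{13}{12}\alpha_k\|g_k\|,\qquad \langle g_k,\Delta x_{k+1}\rangle\le-\frac{11}{12}\alpha_k\|g_k\|^2. \tag{15}$$

As $\alpha_kL\le1/3$, we get $\|h_{k+1}\|\le L\|\Delta x_{k+1}\|\le\frac12\|g_k\|$. Therefore

$$\|g_{k+1}\|\ge\|g_k\|-\|h_{k+1}\|\ge\frac12\|g_k\|\ge\|h_{k+1}\|, \tag{16}$$

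which gives (14) at $k+1$.

Hence (15) holds for every $k$. Inserting it into (10) and using $\alpha_kL\le1/3$,

$$f(x_{k+1})-f(x_k)\le\left(-\frac{11}{12}+\frac16\Big(\frac{13}{12}\Big)^2\right)\alpha_k\|g_k\|^2\le-\frac{\alpha_k}2\|g_k\|^2.$$

By (12) and (P1), the right-hand side is at most $-\frac{\mu}{(\gamma+1)L}\big(f(x_k)-f(x^*)\big)$. This is (7). $\square$

If $x_0\ne x^*$, then (16) gives $g_k\ne0$ for all $k$, and (15) gives $\Delta x_{k+1}\ne0$. This confirms the last claim of Remark 1.

## Appendix D: Proof of Theorem 2

Let $M_k\triangleq\max\{f(x_k)-f(x^*),\ \frac\mu8\|\Delta x_k\|^2\}$. Suppose that (14) fails at $k$, and put $r\triangleq\frac\mu4\|\Delta x_k\|$. Then $\|g_k\|<\|h_k\|/\gamma\le r$, so (P1) and (P2) give

$$\|h_{k+1}\|\le L\|\Delta x_{k+1}\|\le\frac{13}{12}\alpha_kLr\le\frac r2.$$

Consequently $\|\Delta x_{k+1}\|\le\frac18\|\Delta x_k\|$ and $\|g_{k+1}\|\le\frac32r$. By (12),

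$$f(x_{k+1})-f(x^*)\le\frac{9r^2}{8\mu}=\frac9{16}\cdot\frac\mu8\|\Delta x_k\|^2.$$

Thus $M_{k+1}\le\frac9{16}M_k\le qM_k$, because $q\ge4/5$.

Let $K$ be the first index at which (14) holds, with $K=\infty$ if there is none. For $k\le K$ we have shown that $M_k\le q^kM_0$, which gives (9). For $k>K$, Theorem 1 applied to the starting pair $(x_{K-1},x_K)$ gives

$$f(x_k)-f(x^*)\le q^{k-K}M_K\le q^kM_0.\qquad\square$$
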